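# FEW: Asymptotic Confidence Sequences Hold in **F**inite Samples for **E**very Population, **W**ithout a Few Users

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**Motivation.** A team watching p95 latency during a rollout needs to know how often its monitor will mislead it. The CAQ method of Lu and Oh [1] handles correlated requests and continuous monitoring through an asymptotic confidence sequence (AsympCS) [2], which places a Brownian boundary around an estimate. Three difficulties separate this from an error bound.

1. **The guarantee is asymptotic.** An AsympCS need only approach a valid sequence. That says nothing about any fixed set of looks.
2. **The assumptions are fragile.** Bots threaten a finite variance for the number of requests per user, and rounding rules out a smooth density.
3. **The assumptions cannot simply be dropped.** A rare, unseen kind of user with enough requests can put the quantile anywhere. This is the Bahadur–Savage obstruction [3].

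**Contribution.** We show that the third difficulty concerns only a logarithmic number of users, and that allowing for those users removes the other two. Count an interval as correct if each of its limits is right for some population obtained by deleting a fraction $k/K$ of users, where $K$ is the current sample size. We prove the following for **every** population, from the first look onward.

- The usual normal-mixture boundary, with empirical variance and no widening, has error probability at most $\alpha+\alpha^2$, with $k=O(\log K)$.
- Any boundary for the self-normalized statistic obeys the tangent formula for Brownian crossing probabilities, up to a universal factor that tends to one for high boundaries. For CAQ's boundary, the worst-case error is $(1+o(1))\alpha$ as $\alpha\to0$.
- The smallest deletion that works for such intervals is $k\sim\log\log K$, including the constant.
- The quantile treatment effect (QTE) has the same guarantee, at no first-order cost in width relative to CAQ.

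The one-arm method, which we call **FEW**, changes how CAQ computes its variance. We show that a change is necessary.

Earlier error bounds for AsympCSs are limits taken under moment conditions [2, 4, 5], including those for clustered data [6]. Finite-sample methods use structure such as independent events [7] or a known moment bound [8, 9].

The closest work is that of de la Peña, Klass and Lai [10]. They prove the mixture bound for symmetric scores without moments. Extending Griffin and Kuelbs [11], they also prove an iterated-logarithm bound for arbitrary sums centered at truncated means. We borrow their idea of tying the truncation to the size of the bet, but their general bound is an almost-sure limit with no confidence level. Deleting a fraction of order $\log(1/\alpha)/K$ also appears as a benchmark for point estimation in [12].

## 2. Setup and Method

**Setup.** Units (users) $Z_1,Z_2,\dots$ are i.i.d. Unit $i$ has $N_i\ge1$ real-valued events $X_{ij}$, which may depend arbitrarily on each other and on $N_i$. We assume only $\mathbb EN<\infty$, which is needed to define the event distribution. For $0<p<1$, put
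$$Y_i(x)=\#\{j:X_{ij}\le x\}-pN_i,\qquad Q(p)=\inf\{x:\mathbb EY(x)\ge0\}.$$

A *deletion rule of size $\epsilon$* is a measurable function $\omega(Z)\in[0,1]$ with $\mathbb E\omega\le\epsilon$. It removes a unit with probability $\omega(Z)$, and the remaining population has quantile
$$Q_\omega=\inf\{x:\mathbb E[(1-\omega)Y(x)]\ge0\}.$$
Let $Q^-_\epsilon$ and $Q^+_\epsilon$ be the infimum and supremum of $Q_\omega$ over rules of size $\epsilon$, with $Q^\pm_\epsilon=\pm\infty$ for $\epsilon\ge1$. An interval $[L,U]$ **errs at size $\epsilon$** if $U<Q^-_\epsilon$ or $L>Q^+_\epsilon$.

Let $H=\sup_\omega\mathbb E[\omega N]/\mathbb EN$ be the share of events sent by the busiest fraction $\epsilon$ of users. Since $-pN\le Y\le(1-p)N$,
$$Q(p-pH)\le Q^-_\epsilon\le Q(p)\le Q^+_\epsilon\le Q\big(p+(1-p)H\big).\tag{1}$$
If $\mathbb EN^2<\infty$, then $H=o(\sqrt\epsilon)$. So under the assumptions of [1], a deletion of size $O(\log K/K)$ moves the target by a vanishing fraction of CAQ's width.

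**One-arm.** Write $S_K(x)=\sum_{i\le K}Y_i(x)$ and $V_K(x)=\sum_{i\le K}Y_i(x)^2$. Two kinds of boundary $u_K(V)$ appear in [2]. The *variance clock* is Robbins's normal mixture [13],
$$u_K(V)=u^\alpha(V):=\sqrt{(V+\rho^{-2})\log\frac{1+\rho^2V}{\alpha^2}},$$
with $\rho>0$ fixed in advance. A *count clock* has $u_K(V)=b_K\sqrt V$ for positive constants $b_K$. CAQ uses the count clock $b_K=u^\alpha(K)/\sqrt K$.

CAQ evaluates the variance at the sample quantile. FEW evaluates it at each candidate threshold, in the spirit of the test inversion of Francisco and Fuller [14].

> **Algorithm 1 (one arm).** After $K$ units, sweep the sorted events and report
> $$L_K=\sup\{x:S_K(x)<-u_K(V_K(x))\},\qquad U_K=\inf\{x:S_K(x)>u_K(V_K(x))\}.$$
> Here $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$.

**Two-arm.** Each arrival is independently treated ($A_i=1$) with known probability $\pi_t\in(0,1)$, and $\pi_c=1-\pi_t$. The efficient weighting of the arms depends on their densities, so we try a growing list of weights. Let $w_1,w_2,\dots$ enumerate the rationals in $[0,1]$, and put $\alpha_j=\alpha/(j(j+1))$ and $J_m=\lceil\log(m+1)\rceil$.

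> **Algorithm 2 (two arms).** After $m$ arrivals, for each pair $(x_t,x_c)$ and each $j\le J_m$, form
> $$y_i=w_jA_iY_i(x_t)-(1-w_j)(1-A_i)Y_i(x_c).$$
> Call the pair *high* if $\sum y_i>u^{\alpha_j}(\sum y_i^2)$ for some such $j$, and *low* if $\sum y_i<-u^{\alpha_j}(\sum y_i^2)$ for some such $j$. Report
> $$U_m=\sup\{q_t-q_c:\text{no high pair has }x_t<q_t\text{ and }x_c>q_c\},$$
> $$L_m=\inf\{q_t-q_c:\text{no low pair has }x_t>q_t\text{ and }x_c<q_c\}.$$

## 3. Results

**Results (One-arm).** Given a sequence $k_K$, define
$$\mathrm{Err}=\mathbb P\big([L_K,U_K]\text{ errs at size }k_K/K\text{ for some }K\ge1\big).$$

**Theorem 1 (variance clock).** *Let $\alpha\le1/5$ and*
$$k(K,V,\alpha)=\frac83\log\frac{1+\rho^2V}{\alpha^2}+4\log\frac{4+10\log K}{\alpha}.$$
*Run Algorithm 1 with $u^\alpha$, and take $k_K=k(K,\sum_{i\le K}N_i^2,\alpha)$. Then $\mathrm{Err}\le\alpha+\alpha^2$ for every population.*

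The number $k_K$ is observable and is $O(\log K)$ almost surely. At $\alpha=0.05$ the error bound is $0.0525$. If $K=10^5$ and $\rho^2\sum N_i^2=200$, the deleted fraction is below 62 users in 100,000.

The count clock is harder. It supplies no scale for the data, and with heavy tails $V_K/K$ need not concentrate. With $\varphi$ the standard normal density, define
$$\mathcal T(b)=\int_0^\infty\sup\big\{\sqrt K\,\varphi(b_K):\ b_K/\sqrt K\ge\theta\big\}\,d\theta,$$
where an empty supremum is zero.

To interpret this, let time $s$ be continuous, with $b(s)/\sqrt s$ decreasing from $\infty$ to $0$ and $\sqrt s\,\varphi(b(s))$ increasing. The integral becomes $\int_0^\infty(b/(2s)-b')\varphi(b)\,ds$. This is the tangent approximation to the probability that Brownian motion crosses $b(s)\sqrt s$ [15].

**Theorem 2 (count clock).** *There is a universal finite function $\kappa$ on $(0,\infty)$, with $\kappa(B)=1+O(\sqrt{\log B}/B)$ as $B\to\infty$, such that the following holds. If $b_K\ge B$ for all $K$ and $k_K=\frac43b_K^2$, then for every population*
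$$\mathrm{Err}\le2\kappa(B)\,\mathcal T(b).$$
*For CAQ's boundary, with any $\rho$ and with $\ell_0=2\log(1/\alpha)$,*
$$\mathrm{Err}\le\kappa\big(\sqrt{\ell_0}\big)\Big(1+\frac{3}{2\ell_0}\Big)\alpha.$$

**Theorem 3 (smallest deletion).** *Consider count clocks with deterministic $k_K$.*

*(a) For each $\alpha\in(0,1)$ there are $b_K\sim\sqrt{2\log\log K}$ and $k_K\sim\log\log K$ such that $\mathrm{Err}\le\alpha$ for every population.*

*(b) If $b_K=O(\log K)$ and $\limsup k_K/\log\log K<1$, then for some population the interval errs infinitely often, almost surely.*

**Results (Two-arm).** Let $\Delta_p=Q_t(p)-Q_c(p)$ and $\epsilon_m=k(m,\sum_{i\le m}N_i^2,\alpha_{J_m})/m$. Write $Q^\pm_{a,m}$ for $Q^\pm_{\epsilon_m/\pi_a}$ in arm $a$.

**Theorem 4 (QTE).** *Let $\alpha\le1/5$. For any two populations, with probability at least $1-\alpha-\alpha^2$, Algorithm 2 satisfies*
$$U_m\ge Q^-_{t,m}-Q^+_{c,m}\quad\text{and}\quad L_m\le Q^+_{t,m}-Q^-_{c,m}\qquad\text{for all }m.$$
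*Suppose also that in each arm $\mathbb E_aN^2<\infty$, the event CDF has derivative $f_a>0$ at $Q_a(p)$, and $v_a=\mathbb E_a[Y(Q_a(p))^2]>0$. Then*
$$\max(U_m-\Delta_p,\ \Delta_p-L_m)\le(1+o_{\mathbb P}(1))\,\Sigma\sqrt{\frac{\log m}m},\qquad\Sigma^2=\sum_{a\in\{c,t\}}\frac{v_a}{\pi_a(f_a\,\mathbb E_aN)^2}.$$

The last bound is CAQ's half-width to first order.

**Results (Limits).** Some deletion is unavoidable, the error bounds are tight, and CAQ's variance cannot be kept.

**Proposition 5.**

*(a) Suppose an upper limit $U_K$, from any method, has $\mathbb P(U_K<Q^-_\epsilon)\le\alpha$ for every population, where $\epsilon<1$. If $U_K$ is almost surely finite for even one population, then $\epsilon\ge1-\alpha^{1/K}$.*

*(b) In Theorem 1, and for CAQ's boundary in Theorem 2, the supremum of $\mathrm{Err}$ over populations and $\rho$ is at least $\alpha$.*

*(c) Let $K\to\infty$ and $\epsilon\to0$, with $K\rho^2$ fixed so that CAQ's $b_K$ is a constant $b$. There are populations for which the interval of [1] errs at size $\epsilon$, at the single look $K$, with probability at least $e^{-1/(b+2)}/(b+2)-o(1)$.*

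At $\alpha=0.05$, the tightest tuning has $b\approx3.04$, and the probability in (c) exceeds $0.16$.

## 4. Discussion

The boundaries used in asymptotic sequential inference have a finite-sample meaning without assumptions on tails or densities. Those assumptions serve to show, through (1), that a few users cannot move the target much. Without them the deleted users may carry most of the traffic, and the interval need not cover $Q(p)$ itself.

The appendices treat general integrable scores, so they also apply to means and ratio metrics. With $Y(x)=x-X$, Theorem 2 covers $\bar X_K\pm b_K\hat\sigma_K/\sqrt{K-b_K^2}$, where $\hat\sigma_K^2$ is the sample variance with divisor $K$.

We do not prove the exact bound $\mathrm{Err}\le\alpha$ for CAQ's count clock. Our $\kappa$ converges slowly and gives no useful number at $\alpha=0.05$, so Theorem 1 is the result to use in practice. Theorem 3(b) concerns count clocks rather than all methods, and all results assume i.i.d. units.

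## Appendix A: The variance clock

*Standing notation.* An integrable function $W(Z)$ is *$\epsilon$-null* if $\mathbb E[(1-\omega)W]\le0$ for every deletion rule of size $\epsilon$. A *null family* $(W^\epsilon)_{0<\epsilon<1}$ is jointly measurable and nonincreasing in $\epsilon$, with each $W^\epsilon$ being $\epsilon$-null.

For $y\in\mathbb R^K$, write $y\preceq W$ if $y_i\le W(Z_i)$ for all $i\le K$, and put $S=\sum y_i$ and $V=\|y\|^2$. For a real number $y$, put $y_-=\max(-y,0)$. We use Ville's inequality [A]: a nonnegative supermartingale satisfies $\mathbb P(\sup_KM_K\ge x)\le\mathbb EM_0/x$.

**Reduction.** For a rule of size $\epsilon$, the function $\mathbb E[(1-\omega)Y(x)]$ is negative for $x<Q^-_\epsilon$ and nonnegative at $Q^+_\epsilon$. Hence the left limits $W^\epsilon=Y(Q^-_\epsilon-)$ form a null family, and so do the functions $-Y(Q^+_\epsilon)$.

If $U_K<Q^-_\epsilon$, some $x<Q^-_\epsilon$ has $S_K(x)>u_K(V_K(x))$. Its score vector satisfies
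$$y\preceq W^\epsilon,\qquad S>u_K(V).\tag{2}$$
The event $L_K>Q^+_\epsilon$ gives (2) for the second family. It therefore suffices to bound the probability that (2) ever occurs for a general null family, and then double the bound.

**An elementary inequality.** The largest absolute slope of $e^{z-\beta z^2}$ is $m_\beta=\sqrt{2\beta}\,e^{1/(4\beta)-1/2}$. In particular $m_{1/2}=1$, $m_{1/5}<1.34$ and $m_{6/5}<1.16$. For $\beta\ge1/6$ and $z\ge0$,
$$e^{-z-\beta z^2}\le1-z+(\tfrac12-\beta)z^2+(\beta-\tfrac16)m_\beta z^3.\tag{3}$$
To see this, call the left side $g$. Using $-g\log g\le1-g\le m_\beta z$,
$$g''=(1-2\beta)g-4\beta g\log g\le1-2\beta+(6\beta-1)(1-g)\le1-2\beta+(6\beta-1)m_\beta z.$$
Now integrate twice.

**Proposition A.** *Fix a null family, a finite measure $\Pi$ on $(0,\infty)$ and $\delta\in(0,1)$. Outside an event of probability at most $\Pi(0,\infty)+\delta$, there are no $K$, $\epsilon$, $\Lambda>0$ and $y\preceq W^\epsilon$ such that*
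$$\int_{(0,\Lambda]}e^{\lambda S-\lambda^2V/2}\,\Pi(d\lambda)\ge1\quad\text{and}\quad K\epsilon\ge\frac23\Lambda^2V+2\log\frac{(2+5\log K)^2}\delta.\tag{4}$$

*Step 1: express the error of a Gaussian bet as a deletion.* Put
$$f(y)=\max_{z\le y}e^{z-z^2/2},\qquad\omega(y)=\min(1,y_-^2/3).$$
Then $f(y)\le1+(1-\omega(y))y$. For $y\ge0$ this follows from $\log(1+z)\ge z-z^2/2$ on $z\ge0$. For $y<0$ it follows from $f(y)\le1$ and (3) with $\beta=1/2$.

For $j\ge1$, let $\epsilon_j=(4/5)^j$, $W_j=W^{\epsilon_j}$ and
$$\lambda_j=\sup\{\lambda:\mathbb E\,\omega(\lambda W_j)\le\epsilon_j\}\in(0,\infty].$$
For finite $0<\lambda\le\lambda_j$, the function $\omega(\lambda W_j)$ is a deletion rule of size $\epsilon_j$. Hence $\mathbb Ef(\lambda W_j)\le1$.

*Step 2: one supermartingale serves all deletion sizes.* Let
$$G_\lambda=\sup\{f(\lambda W_j):\lambda_j\ge\lambda\},$$
with an empty supremum equal to zero. The functions $f(\lambda W_j)$ increase with $j$, so monotone convergence gives $\mathbb EG_\lambda\le1$. Therefore
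$$M_K=\int\prod_{i\le K}G_\lambda(Z_i)\,\Pi(d\lambda)$$
is a supermartingale. Except with probability $\Pi(0,\infty)$, it stays below $1$.

*Step 3: bound the deletion from the sample.* If $\lambda_j<\infty$, continuity gives $\mathbb E\,\omega(\lambda_jW_j)=\epsilon_j$. Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$, the process
$$\exp\Big((1-e^{-1})K\epsilon_j-\sum_{i\le K}\omega(\lambda_jW_j(Z_i))\Big)$$
is a supermartingale. Except with probability $\delta$, for all such $j$ and all $K$,
$$(1-e^{-1})K\epsilon_j<\sum_{i\le K}\omega(\lambda_jW_j(Z_i))+\log\frac{j(j+1)}\delta.\tag{5}$$

*Step 4: combine.* Suppose (4) holds outside both exceptional events. Choose $j$ with $\epsilon_j\le\epsilon<\frac54\epsilon_j$. Then $y\preceq W_j$ and $(1-e^{-1})\epsilon_j>\epsilon/2$. Also $K\epsilon>1$, so $j+1\le2+5\log K$.

If $\lambda_j<\Lambda$, the sum in (5) is at most $\Lambda^2V/3$, which contradicts the second part of (4). If $\lambda_j\ge\Lambda$, then $G_\lambda(Z_i)\ge e^{\lambda y_i-\lambda^2y_i^2/2}$ for all $\lambda\le\Lambda$. The first part of (4) then gives $M_K\ge1$, again a contradiction. ∎

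**Proof of Theorem 1.** Let $\Pi$ be $\alpha+\alpha^2/2$ times the restriction of $\mathcal N(0,\rho^2)$ to $(0,\infty)$, and let $\delta=\alpha^2/4$. Suppose $S>u^\alpha(V)$. Put
$$\ell=\log\frac{1+\rho^2V}{\alpha^2},\qquad\Lambda=2\sqrt{\frac\ell{V+\rho^{-2}}}.$$
Replacing $S$ by $u^\alpha(V)$ and completing the square shows that the integral in (4) is at least
$$(1+\alpha/2)\big(2\Phi(\sqrt\ell)-1\big)\ge(1+\alpha/2)\Big(1-\frac{\alpha}{\sqrt{\pi\log(1/\alpha)}}\Big)\ge(1+\alpha/2)(1-0.445\alpha)\ge1.$$
Here $\Phi$ is the normal CDF, and we used $1-\Phi(z)\le\varphi(z)/z$ and $\alpha\le1/5$. Since $\Lambda^2V\le4\ell$, Proposition A gives
$$\mathbb P\big(\exists\,K,\ \epsilon,\ y\preceq W^\epsilon:\ S>u^\alpha(V),\ K\epsilon\ge k(K,V,\alpha)\big)\le\frac{\alpha+\alpha^2}2.\tag{6}$$
Finally, $V_K(x)\le\sum_{i\le K}N_i^2$ for every $x$. ∎

## Appendix B: The count clock

The proof of Theorem 2 uses three bets for each standardized effect size $\theta$. Two of them gain when the sample variance is respectively above or below a population scale. The third handles a sample variance far above that scale.

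*Step 1: pointwise bounds.* Let $\bar y$ denote $y$ clipped to $[-1,3]$. For $\beta\in\{1/5,6/5\}$, define
$$f_\beta(y)=\max_{z\le\bar y}e^{z-\beta z^2},\qquad\omega(y)=\min(1,\tfrac65y_-^2),\qquad h(y)=\begin{cases}\min(y^2,1),&y\le0,\\ \frac{10}7\big(1+y-f_{6/5}(y)\big),&y\ge0.\end{cases}$$
We claim that
$$f_\beta(y)\le1+(1-\omega(y))y+(\tfrac12-\beta)h(y),\qquad\bar y^2\le\tfrac73h(y),\qquad\omega(y)\le\tfrac65h(y).\tag{7}$$

Let $y<0$. The last two bounds are immediate. If $y^2\le5/6$, the first follows from (3), since $(\beta-\frac16)m_\beta\le\frac65$. If $y^2>5/6$, then $\omega=1$, and we use $f_{1/5}\le1$ and $f_{6/5}\le e^{-1-\sqrt{5/6}}<0.3$.

Let $y\ge0$. The first bound is an equality for $\beta=6/5$. For $\beta=1/5$ it says
$$0.7f_{1/5}(y)+0.3f_{6/5}(y)\le1+y.$$
The two sides agree at zero. On $[0,5/12]$ the left side has derivative at most $(1-y)e^y\le1$. Beyond $5/12$, the function $f_{6/5}$ is constant, and the derivative is at most $0.7m_{1/5}<1$.

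The second bound says $1+y-f_{6/5}(y)\ge0.3\min(y,3)^2$. It holds on $[0,5/12]$ because $f_{6/5}''\le-1.4$ there. On $[5/12,3]$, the function $1+y-e^{5/24}-0.3y^2$ is concave and positive at both ends. Beyond $3$, the left side increases. In particular $h\ge0$, which gives the third bound.

*Step 2: three supermartingales.* Fix $\theta>0$ with $\frac65\theta^2<1$, and let $W=W^{6\theta^2/5}$. Suppose $\mathbb P(W>0)>0$. Then $\lambda\mapsto\mathbb Eh(\lambda W)$ is continuous, starts at $0$ and tends to infinity. Let $\lambda>0$ be the smallest solution of $\mathbb Eh(\lambda W)=\theta^2$.

By (7), $\omega(\lambda W)$ is a deletion rule of size $\frac65\theta^2$. Put $\xi_i=\lambda W(Z_i)$ and $\gamma=\theta\sqrt K$. Taking expectations in (7) shows that
$$M^\beta_K=e^{(\beta-1/2)\gamma^2}\prod_{i\le K}f_\beta(\xi_i),\qquad M^*_K=e^{-7\gamma^2/9}\prod_{i\le K}\big(1+\bar\xi_i^{\,2}/3\big)$$
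are supermartingales starting at $1$. Set
$$M_K(\theta)=0.7M_K^{1/5}+0.3M_K^{6/5}+e^{-B^2/40}M_K^*.$$
For all other $\theta$, set $M_K(\theta)=0$.

*Step 3: clipping.* Suppose $y\le\xi$ coordinatewise, $\sum y_i>b\|y\|$ and $\|\bar\xi\|<3b$. We show that some $y'\le\bar\xi$ satisfies
$$\sum y_i'\ge b\|y'\|,\qquad\|y'\|\le3b.\tag{8}$$
For $s>0$, let $y^s$ be $\xi$ clipped to $[-1,s]$, and put $D(s)=\sum y^s_i-b\|y^s\|$.

Take $\tau=\|y\|/b>0$. The function $z-z^2/(2\tau)$ increases up to its maximum at $\tau$, so it is at least as large at $y_i^\tau$ as at $y_i$. Summing gives
$$\sum y_i^\tau\ge\frac{\|y^\tau\|^2}{2\tau}+\frac{b^2\tau}2\ge b\|y^\tau\|.$$
Thus $D(\tau)\ge0$. If $\tau\le3$, take $y'=y^\tau$.

If $\tau>3$, note that $\|y^s\|\le(s/3)\|\bar\xi\|<sb$ for $s\ge3$. So the continuous function $D$ satisfies, except at finitely many such $s$,
$$D'(s)=\#\{i:\xi_i>s\}\,\big(1-bs/\|y^s\|\big)\le0.$$
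Hence $D(3)\ge D(\tau)\ge0$, and we take $y'=\bar\xi$.

*Step 4: comparison with the Gaussian likelihood ratio.* Fix $0<r\le1/20$. Suppose that $b\ge B$, that $|\gamma-b|\le rb$, and that some $y\preceq W$ has $S>b\sqrt V$. We claim
$$M_K(\theta)\ge e^{-9r-41/B^2}\,e^{\gamma b-\gamma^2/2}.\tag{9}$$

If $\|\bar\xi\|\ge3b$, use $1+3z\ge4^z$ on $[0,1]$ to get
$$\log M_K^*\ge\big(\log4-\tfrac79(1.05)^2\big)b^2\ge\frac{b^2}2+\frac{b^2}{40}.$$
This proves (9), because $\gamma b-\gamma^2/2\le b^2/2$.

Otherwise apply Step 3 to $\lambda y$, and put $v=\|y'\|$ and $d=v-\gamma$. By (8),
$$M_K^\beta\ge e^{vb-\beta v^2+(\beta-1/2)\gamma^2}=e^{\gamma b-\gamma^2/2}\,e^{d(b-\beta(v+\gamma))}.$$
Since $0.95b\le v+\gamma\le4.05b$, the quantity $b-\beta(v+\gamma)$ is at least $0.19b$ for $\beta=1/5$ and at most $-0.14b$ for $\beta=6/5$. We bound the ratio of $0.7M_K^{1/5}+0.3M_K^{6/5}$ to $e^{\gamma b-\gamma^2/2}$ in three cases.

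- If $d\ge9/b$, it is at least $0.7e^{1.71}>1$.
- If $d\le-9/b$, it is at least $0.3e^{1.26}>1$.
- If $|d|<9/b$, apply Jensen's inequality. The weighted mean of the two values of $\beta$ is $1/2$, so the ratio is at least $e^{d(b-\gamma)-d^2/2}\ge e^{-9r-41/b^2}$.

This proves (9).

*Step 5: mix over $\theta$.* We may assume $\mathcal T(b)<\infty$. Let
$$g(\theta)=\sup\{\sqrt K\varphi(b_K):(1+r)b_K/\sqrt K\ge\theta\},$$
so that $\int_0^\infty g=(1+r)\mathcal T(b)$.

Suppose (2) holds at look $K$, with $\epsilon=\frac43b_K^2/K<1$. Looks for which $W^\epsilon\le0$ almost surely contribute only a null event, so we discard them. Every $\theta$ with $|\theta\sqrt K-b_K|\le rb_K$ has $\frac65\theta^2\le\epsilon$. Hence $y\preceq W^{6\theta^2/5}$, and (9) applies. Since $\varphi(b)e^{\gamma b-\gamma^2/2}=\varphi(\gamma-b)$,
$$\int_0^\infty M_K(\theta)g(\theta)\,d\theta\ge e^{-9r-41/B^2}\big(2\Phi(rB)-1\big).$$
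By Ville's inequality, the one-sided error is at most $\kappa(B)\mathcal T(b)$, where
$$\kappa(B)=\inf_{0<r\le1/20}\frac{(1+r)(1+e^{-B^2/40})\,e^{9r+41/B^2}}{2\Phi(rB)-1}.$$
For large $B$, the choice $r=\sqrt{2\log B}/B$ gives the stated rate.

*Step 6: CAQ's boundary.* Put $s=K\rho^2$, $\ell=\log((1+s)/\alpha^2)\ge\ell_0$ and $z_K=\sqrt{\ell/s}$. Then $b_K^2=\ell+z_K^2\ge\ell_0$, and
$$\sqrt K\varphi(b_K)\le\frac\alpha\rho\varphi(z_K),\qquad\frac{b_K}{\sqrt K}=\rho z_K\sqrt{1+z_K^2/\ell}\le\rho\Big(z_K+\frac{z_K^3}{2\ell_0}\Big).$$
Substitute $\theta=\rho(z+z^3/(2\ell_0))$. The constraint in $\mathcal T(b)$ then forces $z_K\ge z$, so
$$\mathcal T(b)\le\alpha\int_0^\infty\varphi(z)\Big(1+\frac{3z^2}{2\ell_0}\Big)dz=\frac\alpha2\Big(1+\frac3{2\ell_0}\Big).\qquad∎$$

## Appendix C: The smallest deletion

**Proof of Theorem 3(a).** We use the following result of Ming et al. [B, Theorem 3.3]. Let $E_i\ge0$ be independent with means at most $1$, and put
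$$\Gamma_K=\sup_{0\le\mu\le1}\frac1K\sum_{i\le K}\log(1-\mu+\mu E_i).$$
Then $\mathbb P(K\Gamma_K\ge x)\le e^{-x}$.

For i.i.d. $E_i$, the process $\Gamma_K$ is a reverse submartingale, since $\Gamma_{K+1}$ is at most the average of its leave-one-out versions (as in [C]). Doob's inequality gives, for $x\ge1$,
$$\mathbb P(\exists K\ge n:n\Gamma_K\ge x)\le\mathbb E(n\Gamma_n-x+1)_+\le e^{1-x}.\tag{10}$$

Let $W$ be $\epsilon$-null with $\mathbb P(W>0)>0$, and let $-a$ be an $\epsilon$-quantile of $W$. Deleting the lowest mass $\epsilon$ shows that $\mathbb E\max(W,-a)\le-a\epsilon$, which forces $a>0$. Rescale so that $a=1$. With $\xi_i=\max(W(Z_i),-1)$, the variables $E_i=(1+\xi_i)/(1-\epsilon)$ are nonnegative and have mean at most $1$.

Suppose $y\preceq W$ and $S>b\sqrt V$, where $b^2=2K\epsilon$. Put $\theta=b/\sqrt V$ and $\lambda=\theta/(1+\theta)$. For $z\ge-1$,
$$\log(1+\lambda z)\ge\lambda z-\frac{\lambda^2z^2}{2(1-\lambda)}=\frac{\theta z-\theta^2z^2/2}{1+\theta}.$$
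Apply this at $z=\max(y_i,-1)\le\xi_i$, where the right side is no smaller than at $y_i$. Taking $\mu=\lambda(1-\epsilon)/(1-\lambda\epsilon)$ gives
$$K\Gamma_K\ge\sum_{i\le K}\log\frac{1+\lambda\xi_i}{1-\lambda\epsilon}\ge\frac{b^2/2+\theta K\epsilon}{1+\theta}=K\epsilon.\tag{11}$$

For $j\ge0$, let $n_j=\lceil e^{j/\log(j+2)}\rceil$. Choose $\delta_j$ proportional to $1/((j+2)\log^2(j+2))$ with sum $\alpha/2$, and put $x_j=1+\log(1/\delta_j)$. For $n_j\le K<n_{j+1}$, set $k_K=Kx_j/n_j$ and $b_K^2=2k_K$.

By (10) and (11) with $\epsilon=x_j/n_j$, the one-sided error in epoch $j$ is at most $\delta_j$. It is zero if $\epsilon\ge1$ or if $W^\epsilon\le0$ almost surely. Finally, $n_{j+1}/n_j\to1$ and $x_j\sim\log j\sim\log\log n_j$. ∎

**Proof of Theorem 3(b).** The idea is the one behind the iterated logarithm for sample minima [D]. Choose $\eta\in(0,1)$ such that $k_K\le(1-\eta)\log\log K$ eventually. For $j\ge j_0$, with $j_0$ large, put
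$$q_j=e^{-j^{1+\eta}},\qquad a_j=\lceil j^{-2}/q_j\rceil,\qquad K_j=\lceil q_j^{-1}\log j\rceil,\qquad\bar q_j=\sum_{i\ge j}q_i.$$
With probability $q_j$, a unit has type $j$ and sends $a_j$ events, all equal to $1$. Otherwise it has type $0$ and sends one uniform event in $(0,1)$. Then $\mathbb EN<\infty$.

Choose $x_j\in(0,1)$ so that
$$\mathbb E[Y(x_j);\ \text{type}<j]=\tfrac12\eta^2p\,q_ja_j.$$
This is possible because $\sum q_ia_i$ is small. At look $K_j$ the deletion size satisfies $\epsilon\le(1-\eta^2+o(1))q_j$. Uniformly over rules of that size,
$$\mathbb E[(1-\omega)Y(x_j)]\le\mathbb E[Y(x_j);\ \text{type}\le j]+\epsilon pa_j\le\big(-\tfrac12\eta^2+o(1)\big)p\,q_ja_j.$$
The left side is $1$-Lipschitz in the threshold on $(0,1)$, so $x_j<Q^-_\epsilon$ for large $j$.

Let $B_j$ be the event that the first $K_j$ units all have type below $j$. Then $\mathbb P(B_j)=(1-\bar q_j)^{K_j}\sim1/j$. Given $B_j$, the scores at $x_j$ are i.i.d., with positive mean of order $j^{-2}$ and second moment $O(a_{j-1})$.

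The ratio $K_jj^{-4}/a_{j-1}$ grows faster than any power of $j$, while $b_{K_j}=O(j^{1+\eta})$. By the Chebyshev and Markov inequalities, the error events $C_j=B_j\cap\{U_{K_j}\le x_j\}$ therefore satisfy $\mathbb P(C_j)\sim1/j$.

Since $K_{j-1}\bar q_j\to0$, we have, uniformly in $i<j$,
$$\mathbb P(C_i\cap C_j)\le\mathbb P(C_i)(1-\bar q_j)^{K_j-K_i}=(1+o(1))\,\mathbb P(C_i)\mathbb P(C_j).$$
The Kochen–Stone lemma [E] states that, when $\sum\mathbb P(C_j)=\infty$,
$$\mathbb P(C_j\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{j\le n}\mathbb P(C_j)\big)^2}{\sum_{i,j\le n}\mathbb P(C_i\cap C_j)}.$$
Here the right side equals $1$. ∎

## Appendix D: Two-arm validity and width

**Validity.** For a fixed weight $w$, put
$$W^\epsilon=wA\,Y\big(Q^-_{t,\epsilon/\pi_t}-\big)-(1-w)(1-A)\,Y\big(Q^+_{c,\epsilon/\pi_c}\big),$$
where the second subscript now denotes the deletion size and $Y(\pm\infty)$ is defined by limits. A rule of size $\epsilon$ on the arrival stream has size at most $\epsilon/\pi_a$ within arm $a$. So this is a null family.

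A pair with $x_t<Q^-_{t,m}$ and $x_c>Q^+_{c,m}$ has $y\preceq W^{\epsilon_m}$ and $V\le\sum N_i^2$. Apply (6) for each weight $w_j$ at level $\alpha_j$. Except with probability $\sum_j(\alpha_j+\alpha_j^2)/2\le(\alpha+\alpha^2)/2$, no such pair is ever high. Then $U_m\ge Q^-_{t,m}-Q^+_{c,m}$ for all $m$. The lower limit is symmetric.

**Width.** Write $Q_a=Q_a(p)$, $r=\Sigma\sqrt{\log m/m}$ and $g_a=\pi_af_a\mathbb E_aN$. Fix a weight $w=w_j$ and real numbers $s,s'$, and consider the pair $(Q_t+sr,\ Q_c-s'r)$. Chebyshev's inequality and differentiability of the CDFs give
$$\sum y_i=mr\big(wg_ts+(1-w)g_cs'+o_{\mathbb P}(1)\big).$$
The scores are $L^2$-continuous at the true quantiles, so the law of large numbers gives
$$u^{\alpha_j}\Big(\sum y_i^2\Big)^2=\big(w^2\pi_tv_t+(1-w)^2\pi_cv_c+o_{\mathbb P}(1)\big)\,m\log m.$$
At $w^*=g_c/(g_t+g_c)$, the ratio of $\sum y_i$ to the boundary would tend to $s+s'$.

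Fix $\eta\in(0,1)$. With probability tending to one, all the following pairs are high:

- every pair with $s=2$, using $w=1$;
- every pair with $s'=2$, using $w=0$;
- the finitely many pairs with $s\in\eta\mathbb Z\cap[-2,2]$ and $s+s'=1+\eta$, using a rational weight close enough to $w^*$.

Now take $(q_t,q_c)=(Q_t+zr,\ Q_c-z'r)$ with $z+z'>1+2\eta$. If $z>2$ or $z'>2$, one of the first two groups excludes it. Otherwise $-1<z\le2$, and the grid point $s\in[z-\eta,z)$ has $s'<z'$, so the third group excludes it.

Thus $U_m\le\Delta_p+(1+2\eta)r$ with probability tending to one. The argument for $L_m$ is symmetric, and Theorem 4 follows. ∎

## Appendix E: Limits

**Proof of Proposition 5(a).** Let $U_K$ be almost surely finite under $P_0$. Mix $P_0$ with mass $q\in(\epsilon,1)$ on a unit with $n$ events at the point $M$. For $x<M$ and any rule of size $\epsilon$,
$$\mathbb E[(1-\omega)Y(x)]\le\mathbb E_0N-(q-\epsilon)pn.$$
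So $Q^-_\epsilon\ge M$ for large $n$. The new unit goes unseen with probability $(1-q)^K$, which gives $(1-q)^K\,\mathbb P_0(U_K<M)\le\alpha$. Let $M\to\infty$ and $q\downarrow\epsilon$. ∎

**Proof of Proposition 5(b).** Give each unit one uniform event in $(0,1)$. Let $\rho\to0$, and consider the looks $K=\lfloor s/\rho^2\rfloor$ with $s$ in a compact interval $I\subset(0,\infty)$. On these looks $k_K/K=o(\rho^{3/2})$. By (1), the thresholds $p\pm\rho^{3/2}$ lie outside $[Q^-_{k_K/K},Q^+_{k_K/K}]$ for small $\rho$.

Put $\sigma^2=p(1-p)$. By Donsker's theorem, the two processes $\rho S_K(p\pm\rho^{3/2})$ converge jointly to the same Brownian motion with variance $\sigma^2s$, while $\rho^2V_K\to\sigma^2s$. So $\liminf\mathrm{Err}$ is at least the probability that standard Brownian motion crosses
$$\pm\sqrt{(1+s)\log((1+s)/\alpha^2)}$$
during $I$ (count clock) or $\sigma^2I$ (variance clock). As $I$ increases to $(0,\infty)$, this probability tends to $\alpha$, because the normal-mixture martingale is continuous and tends to zero. ∎

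**Proof of Proposition 5(c).** With probability $q=1/((b+2)K)$, a unit has the events $1,2,\dots,K^2$. Otherwise it has a single event at $0$. The probability of exactly one large unit among the first $K$ tends to $e^{-1/(b+2)}/(b+2)$.

On that event, the sample quantile is $pK^2-(1-p)K+O(1)$. The large unit has residual $-(1-p)K+O(1)$ there, and the other residuals are bounded. CAQ's half-width in ranks is therefore $(b+o(1))(1-p)K$, and its lower limit is
$$pK^2-(b+1+o(1))(1-p)K.$$

For integers $0\le x\le pK^2$ and any rule of size $\epsilon$,
$$\mathbb E[(1-\omega)Y(x)]\ge(1-q-\epsilon)(1-p)-q(pK^2-x).$$
Hence $Q^+_\epsilon\le pK^2-(b+2-o(1))(1-p)K$, which lies below CAQ's lower limit for large $K$. ∎

## Appendix references

A. Ville (1939). *Étude critique de la notion de collectif.* Gauthier-Villars.

B. Ming, Ramdas, Shen, Wang & Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

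C. Manole & Ramdas (2023). Martingale methods for sequential estimation of convex functionals and divergences. IEEE Trans. Inform. Theory 69.

D. Robbins & Siegmund (1972). On the law of the iterated logarithm for maxima and minima. Proc. Sixth Berkeley Symp. 3.

E. Kochen & Stone (1964). A note on the Borel–Cantelli lemma. Illinois J. Math. 8.
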